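# Collaborative Pure Exploration Under Matroid Constraints: Tight Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gupta and Li showed that one learner can identify the best basis of a matroid bandit within the sample bounds known for the top $k$ arms. We show that this agreement breaks down when $K$ agents share the sampling and communicate in rounds. For the top $k$ arms, $O(\log\frac{\log k}{\log K})$ rounds are known to give a speedup of about $\sqrt K$. We construct binary matroids of rank $k$ on which $\frac{\log k}{\log K}$ rounds give only a polylogarithmic speedup.

We also determine the whole tradeoff. On matroids with $n$ arms, the best speedup in $R$ rounds is $\widetilde\Theta(\max\{1,K/n^{1/R}\})$. If the rank is at most $k$, the number of rounds needed for speedup $\widetilde\Theta(K/\alpha)$ is $\log_\alpha\min\{n,kK\}$, to within two rounds. The lower bound builds a secret-sharing scheme into the span of the good arms.

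## 1 Introduction

In a pure exploration problem, a learner samples unknown distributions, called arms, in order to choose a good set of them. Chen, Gupta and Li [CGL16] studied the case in which the chosen set must be a basis of a matroid.

**Problem 1** (Exact-Basis). A matroid $\mathcal M$ of rank $k$ is given on a set $S$ of $n$ arms. Arm $e$ yields independent samples in $[0,1]$ with unknown mean $\mu_e$. The task is to find the basis $\mathsf{OPT}$ of largest total mean, which is assumed to be unique.

The *gap* $\Delta_e$ is the loss in total mean when the decision on $e$ is forced to differ from $\mathsf{OPT}$. The *complexity* of the instance is $H(\mu)=\sum_e\Delta_e^{-2}$. The algorithm of [CGL16] fails with probability at most $\delta$ and takes
$$O\Big(\sum_e\Delta_e^{-2}(\ln\delta^{-1}+\ln k+\ln\ln\Delta_e^{-1})\Big)$$
samples. This is optimal up to logarithmic factors [CLK+14]. So for one learner, a general matroid costs about as much as the uniform matroid, that is, as Best-$k$-Arm.

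Best-$k$-Arm has since been shown to parallelize in very few rounds [KZZ20]. We ask how far the result of [CGL16] can be improved in the same direction. We use the fixed-time collaborative model of [HKK+13, TZZ19].

**Definition 1.1.** A *$(K,R,T)$-protocol* has $K$ agents with shared randomness and runs for $R$ rounds. In each round, each agent adaptively takes at most $T$ samples. An agent sees its own samples at once, and those of the others when the round ends. The output may depend on all samples.

The protocol *solves $\mathcal M$ at level $H$* if it returns $\mathsf{OPT}$ with probability at least $2/3$ whenever $H(\mu)\le H$. The matroid *admits speedup $\beta$ in $R$ rounds* if, for every $T$, some $(K,R,T)$-protocol solves it at level $\beta RT$.

Our $R$ counts communication steps, so it is one less than the round count of [TZZ19]. We write $\log$ for the binary logarithm. Tildes hide powers of $\log n$, and $c,c'>0$ are absolute constants.

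### 1.1 Speedup with Few Rounds

For Best-1-Arm, one round gives speedup $\widetilde\Omega(\sqrt K)$ [HKK+13]. Tao, Zhang and Zhou [TZZ19] proved that speedup $K/\alpha$ needs $\Omega(\log K/(\log\log K+\log\alpha))$ rounds. For Best-$k$-Arm, Karpov, Zhang and Zhou [KZZ20] obtained speedup $\widetilde\Omega(K^{1-1/r})$ in $O(\log\frac{\log k}{\log K}+r)$ rounds, and showed that the doubly logarithmic term is necessary.

To our knowledge, these are also the best lower bounds known for general matroids. We improve the dependence on $k$ exponentially.

**Theorem 1.2** (Main Lower Bound). *Let $n\ge4$ and $1\le R\le\log n$. There is a linear matroid with at most $n$ arms such that, for every $K$ and all large $H$, every $(K,R,T)$-protocol that solves it at level $H$ has*
$$T\ \ge\ \frac{cH}{\log^7n}\cdot\min\Big\{1,\frac{n^{1/R}}{K}\Big\}.$$

Thus with $R\le\log n/\log K$ rounds, $K$ agents are no faster than one, up to logarithmic factors. The same holds for binary matroids (Remark 3.6).

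Two simple strategies match the bound: one agent works alone, or in each round the agents sample all undecided arms equally (Lemma 4.2). So the best speedup admitted by all $n$-arm matroids is
$$\widetilde\Theta\big(\max\{1,\;K/n^{1/R}\}\big).$$

### 1.2 The Dependence on the Rank

A main point of [CGL16] is that the rank can replace the number of arms inside the logarithm. The next two theorems show that for rounds, the right replacement is $\min\{n,kK\}$.

**Theorem 1.3** (Lower Bound for Every Rank). *Let $n\ge4$, $1\le k\le n$ and $2\le\alpha\le K$. There is a linear matroid with at most $n$ arms and rank at most $k$ such that, for all large $H$, every $(K,R,T)$-protocol that solves it at level $H$ with $T\le c\alpha H/(K\log^7n)$ has*
$$R>\log_\alpha\min\{n,kK\}-2.$$

**Theorem 1.4** (Matching Algorithm). *Let $\alpha,K\ge2$. Every matroid with $n\ge2$ arms and rank $k\ge1$ is solved at level $H$ by a protocol with*
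$$R=\lceil\log_\alpha\min\{n,kK\}\rceil,\qquad T=\lceil c'\alpha H\log^6n/K\rceil.$$

For example, suppose $K=(\log n)^{\omega(1)}$ and $K=k^{o(1)}$. Speedup $\widetilde\Theta(\sqrt K)$ then takes $(2+o(1))\frac{\log k}{\log K}$ rounds for matroids, against $\Theta(\log\frac{\log k}{\log K})$ for Best-$k$-Arm.

### 1.3 Prior and Our Techniques

The hard instances of [KZZ20] contain many independent sub-instances, only one of which matters. The pointer to it is the *number* of good arms outside the sub-instances. Sampling estimates such a count well, and each level of their recursion takes a square root of the instance size. This gives doubly logarithmic depth.

We keep this pointer-jumping outline, but store the pointer in the *span* of the good arms. These arms spell out a shifted Reed–Solomon codeword, and they span all sub-instances except one. An agent that sees a small fraction of the word learns nothing about the exception. A pointer with $B$ values multiplies the instance size by only $O(B\log n)$, so the depth is nearly logarithmic.

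The gadget combines Shamir's secret sharing [Sha79] with an identity of Welch–Berlekamp type [WB86], and can be viewed as a span program [KW93] with many targets. We pass from noisy samples to exact probes as in [DDF14]. For Theorem 1.3, each leaf of the recursion holds a version of the pyramid instance of [TZZ19], which we analyze, as they do, by a multiplicative change of measure.

The algorithm uses the sampling and pruning of Karger, Klein and Tarjan [KKT95], which [CGL16] brought to bandits. We prune in the matroid and in its dual, and allow both to make mistakes. All mistakes of a round are accounted for by one small set of arms, and the bound on its size falls by a factor $\alpha$ per round.

### 1.4 Other Related Work

Fixed-budget accept/reject algorithms appear in [BWV13] for Best-$k$-Arm and in [CLK+14] for general constraints. Lemma 4.2 is a batched form of these, and we do not claim it as new. Batched exploration, in which agents cannot adapt within a round, is studied in [AAAK17, TD25]. Bounded independence of Reed–Solomon words was recently used for a different matroid question, the size of extended formulations [EF26].

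## 2 Preliminaries

### 2.1 Useful Facts about Matroids

We write $\operatorname{span}$ and $\operatorname{span}^*$ for closure in $\mathcal M$ and in its dual $\mathcal M^*$. We put $X^{>\tau}=\{e\in X:\mu_e>\tau\}$ and define $X^{<\tau}$ similarly. An *exchange pair* of a basis $I$ is a pair $(o,f)$ with $o\in I$ and $f\notin I$ such that $I-o+f$ is a basis. The following facts are standard consequences of duality and the greedy algorithm [Oxl11, CGL16].

- **(M1)** For $e\notin X$, we have $e\in\operatorname{span}^*(X)$ iff every circuit through $e$ meets $X$.
- **(M2)** A basis is the unique optimum iff $\mu_o>\mu_f$ for all its exchange pairs. In that case $\Delta_e$ is the minimum of $\mu_o-\mu_f$ over the pairs containing $e$, or $\infty$ if there is none.
- **(M3)** $\operatorname{span}(S^{>\tau})=\operatorname{span}(\mathsf{OPT}^{>\tau})$. Hence for $\delta\ge0$, we have $e\in\operatorname{span}(S^{>\mu_e+\delta})$ iff $e\notin\mathsf{OPT}$ and $\Delta_e>\delta$.
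- **(M4)** The weighted matroid $(\mathcal M^*,-\mu)$ has optimum $S\setminus\mathsf{OPT}$ and the same gaps. Contracting arms of $\mathsf{OPT}$ and deleting other arms decreases no remaining gap.

**Lemma 2.1.** *Suppose $X_i+e_i\subseteq X_{i+1}$ for $i<u$, and $e_i\in\operatorname{span}(Z\cup X_i)\setminus\operatorname{span}(X_i)$ for $i\le u$. Then $u\le|Z|$.*

*Proof.* The quantity $\operatorname{rank}(Z\cup X)-\operatorname{rank}(X)$ lies in $[0,|Z|]$. By submodularity it does not increase as $X$ grows. It falls by one when $e_i$ is added to $X_i$. ∎

### 2.2 Tail Bounds

Besides the inequalities of Hoeffding and Pinsker, we use two Chernoff bounds for a binomial variable $Y$:
$$\Pr[Y\ge a]\le2^{-a}\quad\text{for } a\ge6\,\mathbb EY,\qquad\qquad\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}.\tag{1}$$

## 3 A Lower Bound for the Collaborative Exact-Basis Problem

Both lower bounds follow from one statement.

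**Proposition 3.1.** *Let $B\ge100$, $t\ge2$ and $r,h\ge0$ be integers with $R=r+h\ge1$ and $3B^h(3Bt)^r\le2^t$. There is a matroid, linear over $\mathbb F_{2^t}$, with rank at most $(3Bt)^r$ and at most $3B^h(3Bt)^r$ arms, such that for all large $H$, every $(K,R,T)$-protocol that solves it at level $H$ has*
$$T=\Omega\big(Ht^{-6}\min\{B^{-h},\,B/K\}\big).$$

### 3.1 The Selector Gadget

Let $\mathbb F=\mathbb F_{2^t}$, and let $\omega_1,\dots,\omega_t$ be a basis of $\mathbb F$ over $\mathbb F_2$.

**Lemma 3.2.** *Let $\mathcal N$ be an $\mathbb F$-linear matroid of rank $d\ge1$, where $4Bd\le2^t$. Put $m=(3B-1)dt$. There are distributions $\mathcal D_1,\dots,\mathcal D_B$ on $\{0,1\}^m$ and an $\mathbb F$-linear matroid $\mathcal N'$ of rank $m+d$ with the following properties. The ground set of $\mathcal N'$ consists of selector elements $[m]\times\{0,1\}$ and $B$ copies of the ground set of $\mathcal N$. For each $b\in[B]$:*

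1. *Under $\mathcal D_b$, any $Bd$ coordinates are independent uniform bits.*
2. *For $x$ in the support of $\mathcal D_b$, the set $A(x)=\{(i,x_i):i\in[m]\}$ is independent. In $\mathcal N'/A(x)$, the restriction to copy $b$ is $\mathcal N$, and all elements of the other copies are loops.*

*Proof.* Put $q=Bd$ and $\ell=3q-d$, so that $m=\ell t$. Choose disjoint $d$-element sets $Z_1,\dots,Z_B\subseteq\mathbb F$ and $\ell$ further distinct points $a_1,\dots,a_\ell$. Let $U$ be the space of triples $(f,g,y)$, where $f,g$ are polynomials with $\deg f<2q$ and $\deg g<q$, $y\in\mathbb F^{\ell\times t}$, and
$$f(a_i)=\sum_{s=1}^t\omega_sy_{is}\qquad(i\in[\ell]).$$
These constraints involve disjoint sets of $y$-variables, so $\dim U=3q+\ell t-\ell=m+d$.

The elements of $\mathcal N'$ are linear functionals on $U$. Identify $[m]$ with $[\ell]\times[t]$, and fix a representation of $\mathcal N$ in $\mathbb F^d$.

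- The selector element $((i,s),\xi)$ is $y_{is}-\xi g(a_i)$.
- In copy $b$, the element represented by $w\in\mathbb F^d$ is $\langle w,g|_{Z_b}\rangle$.

Let $\pi_b$ be the monic polynomial of degree $q-d$ that vanishes on all $Z_{b'}$ with $b'\ne b$. To draw $x$ from $\mathcal D_b$, choose a uniformly random polynomial $p$ of degree less than $q$, and define the bits $x_{is}$ by
$$\sum_s\omega_sx_{is}=\frac1{\pi_b(a_i)}+p(a_i).$$
The values of $p$ at any $q$ points are independent and uniform. This proves the first claim.

Let $U_x$ be the common kernel of $A(x)$. On $U_x$ we have $y_{is}=x_{is}g(a_i)$, so the polynomial
$$\pi_bf-(1+\pi_bp)g$$
vanishes at every $a_i$. Its degree is less than $\ell$, so it is zero. Hence $g=\pi_bg_0$ and $f=g_0+pg$ for some $g_0$ of degree less than $d$. Conversely, each such $g_0$ gives exactly one point of $U_x$. Therefore $\dim U_x=d$, and the $m$ functionals of $A(x)$ are independent.

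The contraction by $A(x)$ is represented by restricting the functionals to $U_x$. There, $g|_{Z_{b'}}=0$ for $b'\ne b$. The map $g_0\mapsto(\pi_bg_0)|_{Z_b}$ is a bijection onto $\mathbb F^d$, because $\pi_b$ has no root in $Z_b$. This proves the second claim, and shows that $\mathcal N'$ has rank $m+d$. ∎

### 3.2 The Hard Instances

**The matroid.** Start with two parallel elements and apply Lemma 3.2 $r$ times. Then replace every element by $\rho=B^h$ parallel arms.

The result has the shape of a $B$-ary tree, with the root at depth 1 and the leaves at depth $r+1$. An internal node at depth $j$ *owns* its selector arms $(i,\xi,u)\in[m_j]\times\{0,1\}\times[\rho]$. A leaf owns $2\rho$ parallel arms. The matroid built at depth $j$ has rank $d_j$, where
$$d_{r+1}=1,\qquad m_j=(3B-1)td_{j+1},\qquad3Bd_{j+1}\le d_j=m_j+d_{j+1}\le3Btd_{j+1}.$$
The field is large enough, since $4Bd_{j+1}\le(3Bt)^r\le2^t$. By induction, a subtree rooted at depth $j$ has at most $2\rho m_j+3B\rho d_{j+1}\le3\rho d_j$ arms. So the rank and size are as claimed.

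**The scales.** Let $L=R+1$, and note that $L\le t$. Put $W=H/(1200L)$ and
$$\nu_j=\rho d_j\ \ (j\le r+1),\qquad\nu_j=B^{L-j}\ \ (r+1\le j\le L),\qquad\varepsilon_j=\sqrt{\nu_j/W}.$$
Then $\varepsilon_{j+1}\le\varepsilon_j/10$. We take $H$ large enough that $\varepsilon_1\le1/4$.

**The means.** All arms are Bernoulli, and the nodes draw their data independently.

- An internal node $v$ at depth $j$ draws a uniform *pointer* $b_v\in[B]$, a word $x\sim\mathcal D_{b_v}$, and independent uniform positions $u_i\in[\rho]$. The arms $(i,x_i,u_i)$ are *high*, with mean $\frac12+\varepsilon_j$. Its other arms are *low*, with mean $\frac12-\varepsilon_j$.
- A leaf draws a uniform *special arm*, with mean $\frac12$. Each other arm $e$ independently draws a *grade* $\lambda_e\in\{r+1,\dots,L\}$ with $\Pr[\lambda_e\ge j]=\nu_j/\rho$, and has mean $\frac12-\varepsilon_{\lambda_e}$.

Following the pointers from the root gives a path $v_1,\dots,v_{r+1}$. Let $A_j$ be the set of high arms of $v_j$, and let $e^*$ be the special arm of $v_{r+1}$.

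**Lemma 3.3.** *The unique optimal basis is $A_1\cup\dots\cup A_r\cup\{e^*\}$, and $\Pr[H(\mu)\le H]\ge0.99$.*

*Proof.* Apply Lemma 3.2(2) down the path. It shows that the stated set is a basis. It also shows that $A_1\cup\dots\cup A_j$ spans the subtrees of all children of $v_j$ other than $v_{j+1}$.

Consider an exchange pair $(o,f)$. If $f$ lies in one of these subtrees below $v_j$, then $o\in A_i$ for some $i\le j$, and
$$\mu_o-\mu_f\ge\varepsilon_i-\varepsilon_{j+1}\ge\varepsilon_i/2\ge\varepsilon_j/2.$$
Otherwise $f$ is owned by a node of the path. Then $\mu_f<\frac12\le\mu_o$, so $\mu_o-\mu_f=|\mu_o-\frac12|+|\mu_f-\frac12|$.

By (M2), the basis is the unique optimum, and its gaps are bounded as follows. For $j\le r$, the arms in the subtree of $v_j$ but outside that of $v_{j+1}$ have gap at least $\varepsilon_j/2$. There are at most $3\nu_j$ of them, so they contribute at most $12W$ to $H(\mu)$. The arms of grade $j$ in $v_{r+1}$ have gap at least $\varepsilon_j$, and contribute at most $2W$ in expectation. Finally, $e^*$ has gap at least $\varepsilon_L$ and contributes at most $W$. So $\mathbb EH(\mu)<12LW=H/100$, and Markov's inequality applies. ∎

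### 3.3 What One Agent Can Learn

Fix a sufficiently small absolute constant $c_1\le1/100$, and set
$$\sigma=c_1^2W/t^3,\qquad\gamma=c_1/t,\qquad s_j=\gamma\varepsilon_j^{-2}=\gamma W/\nu_j.$$
The next two lemmas concern a sequential procedure that samples the arms owned by one node. Its internal randomness is independent of that node's data.

**Lemma 3.4.** *Suppose a procedure takes at most $2\sigma$ samples at an internal node $v$. Suppose it outputs $X_1,\dots,X_B\ge0$, whose sum never exceeds a constant $X$. Then $\mathbb E[X_{b_v}]\le2X/B$.*

*Proof.* Let $v$ have depth $j$. Put $q=Bd_{j+1}$, so that $q\ge B$ and $m_j\le d_j\le3tq$.

A *probe* of arm $(i,\xi,u)$ reveals whether $u=u_i$. If so, the probe is a *hit*, and it also reveals $x_i$. In either case it determines the mean of the arm. We simulate the procedure with few probes.

Let $\theta=1/(432t)$ and $s=\lfloor\theta^2/(11\varepsilon_j^2)\rfloor$. The KL divergence between a high and a low sample is at most $22\varepsilon_j^2$. By Pinsker's inequality, the two possible laws of the first $s$ samples of an arm are within total variation distance $\theta$. So they can be written as $(1-\theta)Q+\theta Q_{\rm high}$ and $(1-\theta)Q+\theta Q_{\rm low}$.

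The simulator marks each arm independently with probability $\theta$. It probes each marked arm, and draws its first $s$ samples from $Q_{\rm high}$ or $Q_{\rm low}$ as appropriate. For an unmarked arm it draws the first $s$ samples from $Q$, and probes only if another sample is requested. Later samples are drawn using the revealed mean. After a hit at index $i$, it never needs to probe that index again. This simulation is exact.

The expected number of marked arms is $2\rho m_j\theta\le q\rho/72$. By (1), there are at most $q\rho/12$ of them, except with probability $2^{-q/12}$. For small $c_1$, the number of other probes is at most
$$\frac{2\sigma}{s+1}\le\frac{22\sigma}{\theta^2}\cdot\frac{3tq\rho}{W}\le\frac{q\rho}{12}.$$

Next we bound the probability of $q$ hits among the first $P=\lfloor q\rho/6\rfloor$ probes. Fix $x$ and all the simulator's randomness. A choice of times for the first $q$ hits determines all answers, and hence all probes, up to the last of these times. It therefore prescribes $u_i$ for $q$ distinct indices. So the probability is at most $\binom Pq\rho^{-q}\le2^{-q}$.

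Now truncate the simulator. It stops and outputs zeros at the $q$-th hit, or if it needs more than $P$ probes. This changes the output with probability at most $2^{-q/12}+2^{-q}\le1/B$. The truncated simulator reads at most $q$ bits of $x$. By Lemma 3.2(1), its output is independent of $b_v$, so its $b_v$-th entry has expectation at most $X/B$. The truncation accounts for at most another $X/B$. ∎

For a leaf, we view the successive samples of each arm as written in advance on a tape.

**Lemma 3.5.** *Let $r+1\le j\le L$. Suppose a procedure samples a leaf with special arm $e^*$ and outputs $X_e\ge0$ for each arm $e$ of the leaf, with $\sum_eX_e\le X$ always. Suppose $X_e$ depends on the tape of $e$ only through its first $\lfloor2s_j\rfloor$ entries. Then $\mathbb E[X_{e^*}]\le0.6X/\nu_j$.*

*Proof.* Let $P_e$ be the law of the tapes given $e^*=e$. Let $P_0$ be the law in which there is no special arm and all $2\rho$ arms draw grades. For $i\ge j$, the laws $P_e$ and $P_0(\cdot\mid\lambda_e=i)$ differ only on the tape of $e$, whose mean is $\frac12$ or $\frac12-\varepsilon_i$ respectively.

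Under $P_e$, the log-likelihood ratio of one entry has mean at most $4\varepsilon_j^2$, and lies in an interval of length at most $8\varepsilon_j$. Over $\lfloor2s_j\rfloor$ entries, its mean is at most $8\gamma\le0.04$. By Hoeffding's inequality, the likelihood ratio exceeds $1.1$ with probability at most
$$\exp\big(-0.05^2/(64\gamma)\big)\le2^{-t}/20\le1/(20\rho),$$
again for small $c_1$. Averaging over $i\ge j$, we get
$$\mathbb E_e[X_e]\le1.1\,\mathbb E_0[X_e\mid\lambda_e\ge j]+\frac X{20\rho}\le\frac{1.1\rho}{\nu_j}\,\mathbb E_0[X_e]+\frac X{20\rho}.$$
The average over the $2\rho$ choices of $e$ is at most $0.55X/\nu_j+0.05X/\rho$. Since $\nu_j\le\rho$, the lemma follows. ∎

### 3.4 Analysis of the Number of Rounds

*Proof of Proposition 3.1.* Suppose that
$$T\le\sigma/\rho\qquad\text{and}\qquad KT\le B\sigma/(100R^2).\tag{2}$$
We show that the protocol succeeds on the random instance with probability less than $0.63$. By Lemma 3.3, a protocol that solves the matroid at level $H$ succeeds with probability at least $0.66$. So (2) must fail for such a protocol. Since $\sigma=\Omega(H/t^4)$ and $R\le t$, this gives the proposition.

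For $j\le r+1$, let $N_j$ count the samples taken before round $j$ from the arms owned by $v_j$. For $r+1\le j\le L$, let $N_j^*$ count the samples taken before round $j$ from $e^*$. Note that $N_1=0$, and that (2) gives $T\le\sigma$ and $T\le s_j$ for $j\ge r+1$.

To apply a lemma at $v_j$, we condition on $v_j=v$ and on the data of all nodes other than $v$. The event $v_j=v$ depends only on the ancestors of $v$, so the law of the data at $v$ is unchanged. Samples from other nodes become internal randomness.

*Step 1: internal nodes.* Fix $j\le r$ and an agent $a$. Simulate all agents for the first $j-1$ rounds, aborting with output zero if they request more than $\sigma$ samples at $v_j$. Then simulate only $a$ in round $j$. This takes at most $2\sigma$ samples at $v_j$.

Let $X_b$ count the samples that $a$ has taken from the arms owned by child $b$, so that $\sum_bX_b\le RT$. Apply Lemma 3.4 and sum over the agents:
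$$\mathbb E\big[N_{j+1}\mathbf 1\{N_j\le\sigma\}\big]\le2KRT/B.$$
By Markov's inequality and (2), $\Pr[N_j\le\sigma,\ N_{j+1}>\sigma]\le0.02/R$.

*Step 2: entering the leaf.* Simulate the first $r$ rounds, stopping before the number of samples at $v_{r+1}$ exceeds $\sigma$. Let $X_e$ indicate that $e$ was sampled more than $s_{r+1}$ times. This depends on the tape of $e$ only through its first $\lfloor s_{r+1}\rfloor$ entries, and $\sum_eX_e\le\sigma/s_{r+1}$. Lemma 3.5 gives
$$\Pr[N_{r+1}\le\sigma,\ N^*_{r+1}>s_{r+1}]\le0.6\sigma/(\gamma W)\le0.006.$$

*Step 3: inside the leaf.* Fix $r+1\le j\le R$ and an agent $a$. Simulate all agents for $j-1$ rounds, and only $a$ in round $j$. If $e$ was sampled more than $s_j$ times before round $j$, let $X_e=0$. Otherwise let $X_e$ count all samples of $e$ taken by $a$. Since $T\le s_j$, Lemma 3.5 applies with $X=RT$. Summing over the agents,
$$\mathbb E\big[N^*_{j+1}\mathbf 1\{N_j^*\le s_j\}\big]\le0.6KRT/\nu_j.$$
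Since $\nu_js_{j+1}=B\gamma W\ge B\sigma$, we get $\Pr[N_j^*\le s_j,\ N^*_{j+1}>s_{j+1}]\le0.02/R$.

*Step 4: the output.* Simulate the whole protocol. Let $X_e$ indicate that $e$ is the only arm of the leaf in the output and was sampled at most $s_L$ times. Since $\nu_L=1$, Lemma 3.5 gives $\Pr[\text{success},\ N_L^*\le s_L]\le0.6$.

Steps 1–3 give $\Pr[N_L^*>s_L]\le0.026$. So the success probability is at most $0.626$. ∎

*Proof of Theorems 1.2 and 1.3.* Put $t=\lceil\log n\rceil$, and for Theorem 1.2 put $\alpha=n^{1/R}$. For Theorem 1.3, put $N=\min\{n,kK\}$ and suppose for contradiction that $R\le\log_\alpha N-2$. In both cases $R\le t$. Let $B=\lfloor\alpha/(9t)\rfloor$.

If $B<100$, then $\alpha=O(t)$, and we use two parallel arms with means $\frac12\pm\Theta(H^{-1/2})$. By Pinsker's inequality, finding the better one needs $KRT=\Omega(H)$. This is enough for both theorems.

Now let $B\ge100$. For Theorem 1.2, take $r=R$ and $h=0$ in Proposition 3.1. The number of arms is at most $3(3Bt)^R\le n$, and $B=\Omega(n^{1/R}/t)$ gives the stated bound.

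For Theorem 1.3, take
$$r=\lfloor\log_\alpha k\rfloor,\qquad h=\max\{0,\lfloor\log_\alpha(N/k)\rfloor-1\}.$$
Then $r+h+1>\log_\alpha N-2$, so $R\le r+h$, and we may pad the protocol to $r+h$ rounds. The matroid has rank at most $\alpha^r\le k$, and its size is at most $3B^h(3Bt)^r\le\alpha^{r+h}\le n$. Also $B^{-h}\ge\alpha/K\ge B/K$. Proposition 3.1 gives $T=\Omega(\alpha H/(Kt^7))$, a contradiction if $c$ is small. ∎

**Remark 3.6.** To obtain a binary matroid, replace each representing vector $w$ by $\omega_1w,\dots,\omega_tw$, regarded over $\mathbb F_2$, and give these $t$ arms the mean of $w$. The binary span of the copies of a set equals its $\mathbb F$-span. So the copies of $\mathsf{OPT}$ form a basis, whose exchange pairs are copies of exchange pairs. By (M2) this basis is optimal, and the complexity grows by a factor of at most $t$. A protocol for the new instance can be simulated on the old one. Hence Theorem 1.2 holds for binary matroids with $\log^9n$ in place of $\log^7n$.

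The means can also be made distinct, as [CGL16] assume. The success probability and $H(\mu)$ are continuous at our finitely many instances, and the inequalities above have slack.

## 4 An Algorithm for the Collaborative Exact-Basis Problem

In this section we prove Theorem 1.4. Loops and elements of every basis need no samples, so we assume there are none. Then $H\ge H(\mu)\ge n$. We often use the fact that at most $H\delta^2$ arms have gap at most $\delta$.

Let $\Lambda=\lceil c_2\log n\rceil$ for a large constant $c_2$. To *estimate* an arm to precision $\eta$ is to average $\lceil\Lambda\eta^{-2}\rceil$ fresh samples. The error exceeds $\eta$ with probability at most $2^{-\Lambda}$.

The protocol keeps an interval $[\mathrm{lo}(e),\mathrm{hi}(e)]$ of radius $w_e$ for each arm. The intervals are *valid* if each contains its arm's mean.

### 4.1 Building Blocks

**1. Uniform rounds.** The procedure Decide rejects $e$ if $e\in\operatorname{span}\{f:\mathrm{lo}(f)>\mathrm{hi}(e)\}$, and accepts $e$ if $e\in\operatorname{span}^*\{f:\mathrm{hi}(f)<\mathrm{lo}(e)\}$. It then deletes the rejected arms and contracts the accepted ones.

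**Lemma 4.1.** *Suppose the intervals are valid, and each arm has $w_e\le\varepsilon$ or $w_e<\Delta_e/4$. Then Decide makes no mistake, and it leaves at most $16H\varepsilon^2$ arms undecided.*

*Proof.* By (M3) and its dual, no mistake is made. Let $\Delta_e>4\varepsilon$, and let $(o,f)$ be an exchange pair containing $e$. The difference $g=\mu_o-\mu_f$ exceeds $4\varepsilon$, and is at least $\Delta_o$ and $\Delta_f$. So both radii are less than $g/4$, and $\mathrm{lo}(o)>\mathrm{hi}(f)$. An arm outside $\mathsf{OPT}$ is spanned by its exchange partners, and an arm of $\mathsf{OPT}$ is dually spanned by them. So $e$ is decided. ∎

In a *uniform round* with $u$ undecided arms, the agents jointly estimate each of them to precision $\sqrt{u/(32\alpha H)}$, and then call Decide.

**Lemma 4.2.** *A uniform round takes $O(\alpha\Lambda H)$ samples, which can be divided evenly among the agents. If its estimates are accurate, it leaves at most $u/(2\alpha)$ arms undecided.*

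*Proof.* The samples are chosen in advance, and there are at most $32\alpha\Lambda H+n$ of them. By (M4), the current minor has complexity at most $H$. Now apply Lemma 4.1. ∎

**2. Intervals with few exceptions.** Uniform rounds alone need about $\log_\alpha n$ rounds. When $n>kK$, we first drive down a different quantity.

**Definition 4.3.** An arm $e$ is *$(C,\delta)$-light* if $e\in\operatorname{span}(C\cup S^{>\mu_e+\delta})$. It is *$(C,\delta)$-heavy* if $e\in\operatorname{span}^*(C\cup S^{<\mu_e-\delta})$.

Put $\varepsilon(z)=\sqrt{Kz/(32H)}$. Valid intervals are *$z$-good* if there is a set $C$ with $|C|\le z$ such that every arm with $w_e>\varepsilon(z)$ is $(C,4w_e)$-light or $(C,4w_e)$-heavy.

The definition is invariant under duality, and the agents need not know $C$. The initial intervals $[0,1]$ are $k$-good, with $C=\mathsf{OPT}$. If $z<1$, then $C$ is empty, and (M3) shows that Lemma 4.1 applies with $\varepsilon=\varepsilon(z)$.

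**Lemma 4.4.** *Suppose the intervals are $z$-good, and let $\delta\ge2\varepsilon(z)$. There is a set $Z$ with $|Z|\le3z$ such that every $f\notin\mathsf{OPT}$ with $\Delta_f>2\delta$ satisfies*
$$f\in\operatorname{span}\big(Z\cup\{o:\mathrm{lo}(o)\ge\mu_f+\delta\}\big).$$

*Proof.* Let $F$ be the set of these arms $f$. Raise their weights by $2\delta$, and sort $\mathsf{OPT}\cup F$ by decreasing weight. In this order, the greedy algorithm still selects $\mathsf{OPT}$. So on $(\mathsf{OPT}\cup F)\setminus C$ it selects a set $I\supseteq\mathsf{OPT}\setminus C$, and $|I\setminus\mathsf{OPT}|\le|C|$.

Let $Y$ be the set of $(C,0)$-light arms of $\mathsf{OPT}$. By (M3), each of them is spanned by $C$ together with the earlier arms of $\mathsf{OPT}$. Lemma 2.1 gives $|Y|\le|C|$. Put $Z=C\cup Y\cup(I\setminus\mathsf{OPT})$.

Let $f\in F\setminus Z$. It forms a circuit with earlier arms of $I$. This circuit avoids $C$, and all its means are at least $\mu_f$. Consider a member $o$ of the circuit outside $Z+f$. Then $o\in\mathsf{OPT}\setminus Y$ and $g=\mu_o-\mu_f\ge2\delta$.

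We claim that $w_o\le g/4$. This is clear if $w_o\le\varepsilon(z)$. Otherwise $o$ is $(C,4w_o)$-heavy. By (M1), the circuit then contains a mean below $\mu_o-4w_o$, so $g>4w_o$. In both cases, $\mathrm{lo}(o)\ge\mu_o-g/2\ge\mu_f+\delta$. ∎

### 4.2 Main Algorithm

Suppose an agent has estimates $\hat\mu$, of precision $\eta$, for some arms. It orders these arms by $\hat\mu$, breaking ties by index, and we write $g\succ e$ if $g$ is ranked higher. A set $G$ of these arms *prunes* $e$ if
$$e\in\operatorname{span}\big(\{g\in G:g\succ e\}\cup\{f\in S:\mathrm{lo}(f)>\hat\mu_e+5\eta\}\big).\tag{3}$$
It *dually prunes* $e$ if
$$e\in\operatorname{span}^*\big(\{g\in G:g\prec e\}\cup\{f\in S:\mathrm{hi}(f)<\hat\mu_e-5\eta\}\big).$$
Here $\mathrm{lo}$ and $\mathrm{hi}$ are the shared values from the start of the round.

> **Algorithm 1: LocalPrune$(z)$** (one round, $z\ge1$)
>
> 1. Put $J=\lceil\log n\rceil$, $\Gamma=50\alpha\Lambda$ and $\eta_j=\varepsilon(z)\sqrt{2^j/\Gamma}$.
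> 2. Assign each arm of $S$ to an independent uniformly random agent. Each agent lets $S_J$ be its set of arms.
> 3. For $j=J,J-1,\dots,0$, each agent does the following.
>    - Estimate every arm of $S_j$ to precision $\eta_j$. If $j=0$, leave the loop.
>    - Give each arm an independent uniform label in $[2^j\Lambda]$. For $i\le\Lambda$, let $G_i$ be the set of arms of $S_j$ with label $i$.
>    - Drop $e\in S_j$ if all of $G_1,\dots,G_\Lambda$ prune it, or all of them dually prune it. The remaining arms form $S_{j-1}$.
> 4. Publish the interval $\hat\mu_e\pm\eta_j$ for each arm $e$, using the last stage $j$ at which it was estimated.

> **Algorithm 2: CollabBasis**
>
> 1. If $n>kK$, start with intervals $[0,1]$ and $z=k$. While $z\ge1$, run LocalPrune$(z)$ and divide $z$ by $\alpha$. Then call Decide.
> 2. Use the remaining rounds as uniform rounds, and return the accepted arms.

An agent that would exceed $T$ samples in a round stops, and we count the run as a failure.

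### 4.3 Analysis of the Algorithm

We exclude $n^{O(1)}\Lambda$ bad events in all, each of probability at most $2^{-\Lambda}$. The count uses $K<n$, which holds whenever LocalPrune is run. For large $c_2$, their total probability is below $0.01$. Inaccurate estimates are among these events, and "with high probability" means outside them.

**Lemma 4.5.** *Suppose the intervals are valid and the estimates are accurate. Let $N=\{g:\Delta_g\le6\eta\}$. If $G$ prunes $e$, then $e$ is $(G\cap N,4\eta)$-light. If $G$ dually prunes $e$, then $e$ is $(G\cap N,4\eta)$-heavy.*

*Proof.* By duality it suffices to prove the first claim. Put $V=S^{>\mu_e+4\eta}$. The second set in (3) lies in $V$. So $e\in\operatorname{span}(V\cup G')$, where $G'\subseteq G-e$ has all its means in $[\mu_e-2\eta,\mu_e+4\eta]$.

By (M3), the arms of $G'\setminus N$ outside $\mathsf{OPT}$ are spanned by $V$. Remove them from $G'$, and take a circuit through $e$ in $V\cup G'\cup\{e\}$. Suppose it contains an arm $g\in G'\setminus N$. Then $g\in\mathsf{OPT}$ and $\Delta_g>6\eta$. By (M1) and the dual of (M3), the circuit contains a mean below $\mu_g-6\eta\le\mu_e-2\eta$, which is impossible. ∎

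**Lemma 4.6.** *If LocalPrune$(z)$ starts with valid intervals, then with high probability it ends with $(z/\alpha)$-good intervals.*

*Proof.* For $1\le j\le J$, let $N_j=\{g:\Delta_g\le6\eta_j\}$. Then $|N_j|\le36H\eta_j^2\le2^{j+1}Kz/\Gamma$. Let $Q_j$ be a random subset of $N_j$ that contains each arm independently with probability $p_j=2/(2^jK\Lambda)$. Say that $e$ is *usually light at stage $j$* if it is $(Q_j,4\eta_j)$-light with probability at least $1/2$. Define *usually heavy* in the same way. These notions do not depend on the run.

Imagine that all arms, dropped or not, receive labels at stage $j$. The pairs (agent, label) then throw $N_j$ uniformly into $2^jK\Lambda$ bins. For a fixed agent, each set $G_i\cap N_j$ lies in a bin of its own. Given the contents of fewer than $\Lambda$ bins, each remaining arm falls into the next bin independently with probability at most $p_j$.

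Lightness is monotone in the set $C$. So an arm that is not usually light is light with respect to all $\Lambda$ bins of this agent with probability at most $2^{-\Lambda}$. The same holds for heaviness. By Lemma 4.5, with high probability every arm dropped at stage $j$ is usually light or usually heavy at that stage.

It remains to find one set $C'$ that serves all such arms. Take the union, over $j$, of $\Lambda$ independent copies of $Q_j$. With probability at least $1-2nJ2^{-\Lambda}>1/2$, for every $j$, each usually light arm is $(C',4\eta_j)$-light and each usually heavy arm is $(C',4\eta_j)$-heavy. Also
$$\mathbb E|C'|\le\sum_j\Lambda p_j|N_j|\le4Jz/\Gamma.$$
By Markov's inequality, some such $C'$ has size at most $8Jz/\Gamma\le z/\alpha$. The arms that are never dropped end with radius $\eta_0\le\varepsilon(z/\alpha)$. ∎

**Lemma 4.7.** *If LocalPrune$(z)$ starts with $z$-good intervals, then with high probability each agent takes $O(\alpha\Lambda^6H/K)$ samples.*

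*Proof.* We first show that $|S_j|=O(2^jz\Lambda^3)$ for all $j$. This is clear for $j=J$.

Consider a stage $j\ge1$. Put $\delta=2\cdot2^{j/2}\varepsilon(z)$, so that $\delta\ge2\varepsilon(z)$ and $\delta>6\eta_j$. Call an arm *far* if its gap exceeds $2\delta$. At most $4\delta^2H=2^jKz/2$ arms are not far. By (1), with high probability the agent receives at most $3\cdot2^jz+\Lambda$ of them.

Now condition on the run up to the drawing of this stage's labels, and fix $i\le\Lambda$. Call an arm of $S_j$ a *survivor* if it is far, lies outside $\mathsf{OPT}$, and is not pruned by $G_i$. By Lemma 4.4, each survivor is spanned by $Z$ together with the set in (3). That set grows as we descend the order $\succ$, and it includes all earlier arms of $G_i$. So by Lemma 2.1, at most $3z$ survivors belong to $G_i$.

We count the survivors by the argument of [KKT95]. Reveal the labels in descending order. Whether an arm is a survivor is known before its own label is revealed. It then joins $G_i$ with probability $1/(2^j\Lambda)$. If there are at least $\lceil8z\Lambda^22^j\rceil$ survivors, then this many independent trials give at most $3z$ successes, although their mean is at least $8z\Lambda$. By (1), this has probability at most $2^{-\Lambda}$.

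The dual argument covers the far arms of $\mathsf{OPT}$. Summing over $i$ gives $|S_{j-1}|=O(2^jz\Lambda^3)$, as required.

Stage $j$ takes at most $|S_j|\Lambda\eta_j^{-2}+|S_J|$ samples. The first term is $O(\Lambda^4\Gamma H/K)=O(\alpha\Lambda^5H/K)$. With high probability, the second is at most $6n/K+\Lambda=O(\Lambda H/K)$, because $H\ge n>K$. There are at most $\Lambda$ stages. ∎

*Proof of Theorem 1.4.* If $n\le kK$, then by Lemma 4.2, $R$ uniform rounds leave at most $n/(2\alpha)^R<1$ arms undecided.

Otherwise LocalPrune runs $R_1=\lfloor\log_\alpha k\rfloor+1$ times, and $R_1\le R$ because $K\ge2$. By Lemma 4.6, each call starts with $z$-good intervals. The final intervals are $z$-good for $z=k/\alpha^{R_1}<1$. By Lemma 4.1, Decide leaves at most $16H\varepsilon(z)^2=Kz/2$ arms. The remaining $R-R_1$ rounds reduce this number to at most $kK/(2\alpha^R)<1$.

In both cases, with probability at least $0.99$, all decisions are correct and Lemmas 4.2 and 4.7 keep every agent within its budget. ∎

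## 5 Future Work

We have determined the worst-case number of rounds for collaborative Exact-Basis to within two, allowing polylogarithmic factors in the speedup. We made no attempt to optimize those factors.

Our hard matroids can be taken to be binary, but the construction says nothing about graphic or transversal matroids. It would be interesting to know whether spanning trees behave like Best-$k$-Arm or like the general case. A broader question is which parameter of an individual matroid governs its number of rounds.

## References

- [AAAK17] A. Agarwal, S. Agarwal, S. Assadi, S. Khanna. Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. COLT 2017.
- [BWV13] S. Bubeck, T. Wang, N. Viswanathan. Multiple identifications in multi-armed bandits. ICML 2013.
- [CGL16] L. Chen, A. Gupta, J. Li. Pure exploration of multi-armed bandit under matroid constraints. COLT 2016. arXiv:1605.07162.
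- [CLK+14] S. Chen, T. Lin, I. King, M. R. Lyu, W. Chen. Combinatorial pure exploration of multi-armed bandits. NIPS 2014.
- [DDF14] A. Duc, S. Dziembowski, S. Faust. Unifying leakage models: from probing attacks to noisy leakage. EUROCRYPT 2014.
- [EF26] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
- [HKK+13] E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NIPS 2013. arXiv:1311.0800.
- [KKT95] D. R. Karger, P. N. Klein, R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. J. ACM 42(2), 1995.
- [KW93] M. Karchmer, A. Wigderson. On span programs. Structure in Complexity Theory, 1993.
- [KZZ20] N. Karpov, Q. Zhang, Y. Zhou. Collaborative top distribution identifications with limited interaction. FOCS 2020. arXiv:2004.09454.
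- [Oxl11] J. Oxley. *Matroid Theory*, 2nd edition. Oxford University Press, 2011.
- [Sha79] A. Shamir. How to share a secret. Comm. ACM 22(11), 1979.
- [TD25] A. Tuynman, R. Degenne. The batch complexity of bandit pure exploration. arXiv:2502.01425, 2025.
- [TZZ19] C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction: tight bounds for distributed exploration in multi-armed bandits. FOCS 2019. arXiv:1904.03293.
- [WB86] L. R. Welch, E. R. Berlekamp. Error correction for algebraic block codes. US Patent 4,633,470, 1986.
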